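# The Price of Merging Composable Core-sets for Diversity Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A composable core-set loses a bounded factor when it is used once. In an aggregation tree or a mergeable summary, core-sets are compressed repeatedly and the losses accumulate. We determine how fast they must accumulate.

Fix the solution size $k\ge2$ and the number $h$ of levels of compression, and allow summaries of size $n^{o(1)}$ for $n$ input points. In general metric spaces the optimal approximation factor is exactly $2h+1$. This holds for remote-edge, remote-clique, remote-tree, remote-matching, and every other measure defined as the minimum weight over a family of graphs with a common number of edges. In high-dimensional Euclidean space the infimum of the achievable factors is $\sqrt{2h+1}$ for remote-edge, and is within a factor $\sqrt2$ of this for the other measures. For determinant maximization with summaries of size polynomial in $k$, the factor is $k^{(1\pm o(1))hk}$ for fixed $h$ and growing $k$. The lower bounds hold for arbitrary randomized encodings, even if only the optimal value is to be estimated.

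As a consequence, for fixed $k$ and $\alpha$, the optimal size of an $\alpha$-approximate mergeable summary for these diversity measures in general metrics is $n^{1/\lfloor(\alpha+1)/2\rfloor}$, up to polylogarithmic factors. Thus these problems have constant-factor composable core-sets of constant size, but no constant-factor mergeable summaries of subpolynomial size.

**Categories and Subject Descriptors**

F.2.2 [**Nonnumerical Algorithms and Problems**]: Geometrical problems and computations

**Keywords**

Core-set; Diversity; Mergeable summary; Communication complexity

## 1. INTRODUCTION

Large data sets are usually summarized in pieces, and a summary is most useful when it can be combined with the summaries of other pieces. Two definitions capture this requirement. A *composable core-set* [17] is a small subset of each piece, chosen so that the union of the subsets contains an approximate solution for the whole input. A *mergeable summary* [2] supports any sequence of merges, with no growth in its error or size guarantee.

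Indyk, Mahabadi, Mahdian and Mirrokni [17] constructed composable core-sets for ten notions of *diversity maximization*, the problem of selecting $k$ points that are far from each other. They pointed out that the error of a composable core-set, unlike that of a mergeable summary, is amplified when the construction is iterated. After $h$ levels, the definition turns a factor $\alpha$ into $\alpha^h$. Iteration is common:

- **Hierarchical aggregation.** Summaries travel from machines to racks to data centers, or up the routing tree of a sensor network, and are compressed at each hop.

- **Stored summaries.** A database keeps a summary for each partition and merges them as partitions are combined. The order of the merges is not known in advance.

- **Streaming by merge and reduce.** Adding levels of compression lowers the memory requirement [15, 17].

This raises a basic question. Is the amplification a defect of the known constructions, which a better summary could avoid? If it cannot be avoided, what is its true rate? Streaming lower bounds cannot settle this. For example, the diameter has a trivial 2-approximation in a stream: keep the first point and the point farthest from it.

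**Our results.** We show that amplification is unavoidable, and we find its rate. Table 1 gives the bounds. A *graph measure* is the minimum weight of a graph from a family whose members all have the same number of edges. This covers the ten pairwise measures of [17], with one convention for remote $t$-cycles (see Section 2).

| Problem | Factor achieved with $h$ levels | Summary size | Lower bound |
|---|---|---|---|
| Any graph measure, general metrics | $2h+1$ | $k^2+k$ points | $2h+1-\epsilon$ |
| Remote-edge, Euclidean | $\sqrt{2h+1}+\epsilon$ | $\mathrm{poly}(k)$ vectors | $\sqrt{2h+1}-\epsilon$ |
| Any graph measure, Euclidean | $\sqrt{2h+1}+\epsilon$ | $\mathrm{poly}(k)$ vectors | $\sqrt{h+1/2}-\epsilon$ |
| Determinant maximization | $\tilde O(k)^{hk}$, by iterating [18] | $\tilde O(k)$ vectors | $k^{(1-o(1))hk}$ |

Table 1: Here $h$ and $\epsilon$ are fixed, and the degree of $\mathrm{poly}(k)$ depends on them. The first three lower bounds hold for every fixed $k\ge2$ and all summaries of $o(n^{1/h})$ bits, in dimension $O(\log n)$. The last holds as $k\to\infty$, for all summaries of $2^{k^{o(1)}}$ bits.

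So the generic bound $\alpha^h$ is far too pessimistic for distance-based measures, and is essentially correct for the volume-based one.

The same results determine the size of mergeable summaries, where the depth is unrestricted (Corollary 1). Fix $k$ and $\alpha$. In general metrics, the optimal size for factor $\alpha$ is $n^{1/\lfloor(\alpha+1)/2\rfloor}$ up to polylogarithmic factors. For Euclidean remote-edge it is $n^{1/\lfloor(\alpha^2+1)/2\rfloor}$, provided that $\alpha^2$ is not an odd integer. With polylogarithmic size, the best factor in general metrics is $\Theta(\log n/\log\log n)$. All of this applies to the diameter, which is the case $k=2$.

**Our techniques.** The lower bounds come from one lemma. Generate the input by running a Markov chain down the aggregation tree. Then replace the chain on one random path by another process. We show that small summaries cannot detect the replacement, provided that every *two consecutive* states on the path have the right joint distribution. Longer-range correlations are invisible. For a random walk with a uniformly random start, this lets the hidden path take the same step over and over. It travels in a straight line, while every other path takes nearly orthogonal steps.

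The upper bound for general metrics is a short argument that combines farthest-point selection [14] with peeling [3, 1]. The Euclidean upper bound needs more. We replace groups of points by nested, nearly orthogonal configurations, which we call flowers. The squared distance by which a point is moved when it is discarded is recovered later, by Pythagoras' theorem, when a replacement is selected from a flower.

**Related Work.**

*Composable core-sets:* The pairwise measures come from Chandra and Halldórsson [10]. Aghamolaei, Farhadi and Zarrabi-Zadeh [5] improved the constants of [17] and showed that 3 is optimal for remote-edge core-sets, which corresponds to $h=1$. Mahabadi and Narayanan [21] obtained constant factors for remote-matching and remote-pseudoforest. In bounded doubling dimension a factor $1+\epsilon$ is possible [9], so our lower bounds need high dimension. For determinants, Indyk, Mahabadi, Oveis Gharan and Rezaei [18] proved nearly tight one-level bounds, and our hard instance nests a variant of theirs. We know of no earlier lower bound for these problems that grows with the number of levels.

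*Mergeability and streaming:* Feldman et al. [12] showed that deterministic streaming algorithms for total symmetric functions can be simulated on trees, and that this fails for promise problems. Their examples are already hard at one level, whereas ours have constant-factor summaries at every fixed depth.

*Streams with deletions:* Khanna, Padaki, Singal and Waingarten [20] proved that $\alpha$-approximating the diameter in some $N$-point metric requires space $N^{\Omega(1/\alpha)}$. Padaki, Singal and Waingarten [23] proved a bound of $n^{\tilde\Omega(1/\alpha^2)}$ in Euclidean space. See also [13], and see [16, 19] for algorithms. These lower bounds rely on deletions or on linearity, so they do not apply to mergeable summaries, of which linear sketches are a special case.

*Sources of ideas:* One step of our lemma is the standard information bound for the indexing problem, and its iteration is in the spirit of round elimination [22]. Agarwal and Sharathkumar [4] used indexing with nearly orthogonal vectors to prove a $\sqrt2$ streaming lower bound for the diameter. The recursion in our Euclidean algorithm measures progress by the radius of an enclosing ball, as in [6], and resembles the proof of the sunflower lemma.

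## 2. PRELIMINARIES

Inputs are multisets, so coinciding points count as different elements. Throughout, $k\ge2$ and the input has at least $k$ points.

**Definition 1.** Let $\Pi$ be a nonempty family of loopless multigraphs on $k$ vertices, closed under relabeling, each with exactly $\kappa\ge1$ edges. The associated **graph measure** $div(X)$ of a $k$-point set $X$ is the minimum total edge length of a member of $\Pi$ placed on $X$. For a larger set $S$, let $div_k(S)$ be the maximum of $div$ over its $k$-subsets.

Single edges give remote-edge. Cliques, spanning trees, tours, spanning forests with $t<k$ components, stars, balanced complete bipartite graphs and perfect matchings give seven more measures of [17]. Remote-pseudoforest arises when each vertex picks one edge to another vertex. Remote $t$-cycles is a graph measure if every tour must visit at least two points.

We use two immediate properties of graph measures.

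- **(D1)** If all distances in $X$ lie in $[a,b]$, then $\kappa a\le div(X)\le\kappa b$.
- **(D2)** If $f$ is injective on a $k$-set $O$ and $dist(o,o')\le\lambda\, dist(f(o),f(o'))+\tau$ for all pairs, then $div(O)\le\lambda\,div(f(O))+\kappa\tau$.

If one-point tours are allowed in remote $t$-cycles, the graphs have between $k-t+1$ and $2(k-t)$ edges. Then (D1) holds with $\kappa=k-t+1$, and (D2) holds with $2\kappa$. For this variant the factor in Theorem 1 becomes $4h+1$, and the other theorems are unchanged.

**Definition 2.** An **$h$-level protocol** runs on a rooted tree whose leaves are at depth $h+1$ and hold one input point each. Each leaf passes its point to its parent. Every other non-root node computes a message from what it receives and sends it to its parent. The protocol is **$\alpha$-approximate** if, for every such tree and every input with optimal value $OPT$, the root outputs a number in $[OPT/\alpha,OPT]$ with probability at least $2/3$.

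The parents of the leaves form level 1, their parents form level 2, and so on. A composable core-set gives a 1-level protocol.

In the lower bounds, messages are arbitrary strings of $s$ bits. The nodes know the tree and the metric space, share random bits, and have unlimited computational power. Our algorithms are deterministic, and the root receives a set $T$ of input points with $div_k(T)\ge OPT/\alpha$. As usual for core-sets, we do not count the time needed to optimize over $T$.

**Definition 3.** An **$\alpha$-approximate mergeable summary** for up to $n$ points consists of procedures that summarize one point, merge two summaries, and answer a query. After any fixed sequence of merges, the answer must be an $\alpha$-approximation with probability at least $2/3$.

A mergeable summary of $s$ bits gives, for every $h$, an $h$-level protocol with $s$-bit messages on inputs of at most $n$ points.

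### 2.1 GMM Algorithm

The *separation* of a set is its smallest pairwise distance. The GMM algorithm [14] starts from any point and keeps adding the point farthest from those already chosen, until it has $k$ points. The successive distances do not increase. Hence, if the output has separation $r$, then every input point is within distance $r$ of the output.

## 3. MULTI-LEVEL CORE-SETS FOR DIVERSITY MAXIMIZATION

In this section $S$ is the whole input, $O$ is an optimal $k$-subset of $S$, and $T$ is the set of input points that reach the root. The algorithms do not depend on the measure.

### 3.1 General Metrics

**THEOREM 1.** *In any metric space there is an $h$-level protocol whose messages contain at most $k^2+k$ input points, such that $div_k(T)\ge div_k(S)/(2h+1)$ for every graph measure.*

PROOF. Let $A$ be the set of points that a node receives. If $|A|\le k^2$, the node keeps all of them. Otherwise it runs GMM $k$ times, each time on the points not yet selected, and keeps the $k$ resulting *layers*. In both cases it also keeps and marks a layer of largest separation among all layers computed in its subtree, if there is one. It finds this layer by comparing its own layers with those marked by its children.

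If no layer is ever computed, then $T=S$. Otherwise let $r$ be the largest separation of any layer. A layer with separation $r$ reaches the root, so $div_k(T)\ge\kappa r$ by (D1).

We move $O$ up the tree one level at a time, keeping its points distinct. A point kept by its node stays in place. A discarded point was an input to all $k$ runs of GMM at that node, so each layer has a point within distance $r$ of it. These $k$ candidates are distinct, and at most $k-1$ of them are occupied. We move the point to a free one.

This defines an injection $f:O\to T$ that moves each point by at most $hr$. By (D2),

$$div(O)\le div(f(O))+2h\kappa r\le(2h+1)\,div_k(T).\qquad\square$$

### 3.2 Euclidean Space

**THEOREM 2.** *For $h\ge1$ and $\epsilon\in(0,1)$ there is an $h$-level protocol in Euclidean space such that*

$$div_k(T)\ge\frac{1-\epsilon}{\sqrt{2h+1}}\,div_k(S)$$

*for every graph measure. Each message contains $(kh/\epsilon)^{\mathrm{poly}(h/\epsilon)}$ vectors and scalars, regardless of $n$ and the dimension.*

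Put $\eta=1/\lceil(39h^2/\epsilon)^2\rceil$ and $N=k(h+2)/\eta^2$. A message is a list of *items*. Each item has a center $z$, a weight $v\ge0$, and a set of input points that it contains. There are two kinds.

An input point $p$ is an item with $z=p$ and $v=0$.

A *flower* is an item $(z,v)$ together with a *scale* $R\ge\sqrt v$ and $N$ items $(z_a,v_a)$, called its *petals*. The petals contain disjoint sets of points, and the flower contains their union. The *offsets* $w_a=z_a-z$ must satisfy

$$v-\eta^4R^2\le\|w_a\|^2+v_a\le v,\qquad\langle w_a,w_b\rangle\le\eta^2R^2\quad(a\ne b).\tag{1}$$

The next lemma shows that weight can be converted into squared distance.

**LEMMA 1.** *Let $(z_1,v_1),\dots,(z_k,v_k)$ be items in which flowers are nested at most $h$ deep and all scales are at most $R_*$. Suppose that any two of these items contain disjoint sets of points or are the same flower. Then there are distinct points $x_1,\dots,x_k$, with $x_i$ contained in the $i$th item, such that for $i\ne j$,*

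$$\sqrt{\|z_i-z_j\|^2+v_i+v_j}\le\|x_i-x_j\|+11h\sqrt\eta\,R_*.$$

PROOF. Consider a flower of scale $R$ and a unit vector $y$. Suppose that $b\ge1$ offsets satisfy $\langle w_a,y\rangle>2\eta R$. Summing them and using (1) gives

$$4\eta^2R^2b^2<\Big\|\sum w_a\Big\|^2\le bR^2+b^2\eta^2R^2,$$

so $b<1/(3\eta^2)$. The same holds for $-y$. Hence, for any vector $y$, fewer than $\eta^{-2}$ petals violate

$$|\langle w_a,y\rangle|\le2\eta R_*\|y\|.\tag{2}$$

For $i=1,\dots,k$ in turn, start from the $i$th item and descend through petals until reaching a point $x_i$. At each step, choose a petal that contains none of $x_1,\dots,x_{i-1}$ and whose offset satisfies (2) for the following vectors $y$: all differences $z_i-z_j$, and all offsets chosen so far in any descent. There are at most $k(h+1)$ such vectors. So fewer than $k(h+1)\eta^{-2}+k\le N$ petals are excluded, and the choice is possible. The resulting points are distinct.

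By (1), the squared lengths of the offsets in the $i$th descent sum to at least $v_i-h\eta^4R_*^2$. The vector $x_i-x_j$ equals $z_i-z_j$ plus a signed sum of at most $2h$ offsets, each of length at most $R_*$. Write $L^2=\|z_i-z_j\|^2+v_i+v_j$. Expanding the square and bounding the cross terms by (2), we get

$$\begin{aligned}\|x_i-x_j\|^2&\ge L^2-2h\eta^4R_*^2-8h\eta R_*L-2h(2h-1)\cdot2\eta R_*^2\\&\ge L^2-8h\eta R_*L-8h^2\eta R_*^2.\end{aligned}$$

For nonnegative numbers, $L^2\le aL+c$ implies $L\le a+\sqrt c$. Therefore $L\le\|x_i-x_j\|+8h\eta R_*+h\sqrt{8\eta}\,R_*$, and the lemma follows. □

We now describe the protocol. A node that receives fewer than $k$ items forwards them, and each *represents* itself. Otherwise, the node runs GMM on the centers of the items. Let $r$ be the separation of the output, and put

$$R^2=r^2+(\text{largest weight received}).$$

The node assigns each item to a nearest GMM center. For each GMM center $c$, with assigned group $P$, it calls SPLIT$(P,c,R^2)$. Its message is the list of all items output by these calls.

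**Algorithm 1** SPLIT$(P,c,\rho)$

**Input** $P$: a set of items $(z,v)$, all satisfying $\|z-c\|^2+v\le\rho\le R^2$.
**Output** A list of items, with a representative for each member of $P$.

1. If $P$ is empty, return.
2. Call an item *outer* if $\|z-c\|^2+v\ge\rho-\eta^4R^2$, and *inner* otherwise.
3. Start with $Q=\emptyset$ and scan the outer items. Add $(z,v)$ to $Q$ if $|Q|<N$ and $\langle z-c,z_a-c\rangle\le\eta^2R^2$ for all $a\in Q$.
4. If $|Q|=N$, output the flower $(c,\rho)$ with scale $R$ and petals $Q$. It represents every member of $P$. Return.
5. Output the items of $Q$. Each represents itself.
6. Put each remaining outer item $(z,v)$ in a group $P_a$, for some $a\in Q$ with $\langle z-c,z_a-c\rangle>\eta^2R^2$.
7. For each $a\in Q$, call SPLIT$(P_a,\ c+\eta^2(z_a-c),\ \rho-\eta^4R^2)$.
8. Call SPLIT$(\text{inner items},\ c,\ \rho-\eta^4R^2)$.

PROOF OF THEOREM 2. The input condition clearly holds for the initial calls and in line 8. It holds in line 7 because, for $(z,v)\in P_a$,

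$$\|z-c-\eta^2(z_a-c)\|^2\le\|z-c\|^2-2\eta^4R^2+\eta^4R^2.$$

It follows that the flowers in line 4 satisfy (1). Every received item is used at most once, so the output items contain disjoint sets of points. Moreover, if $(z,v)$ is represented by $(z',v')$, then

$$\|z-z'\|^2\le v'-v.\tag{3}$$

*Size.* If $R=0$, all recursive calls are empty. If $R>0$, a nonempty call has $\rho\ge0$, so its recursion depth is at most $\eta^{-4}$. Each call outputs at most $N$ items and makes at most $N$ calls. A message therefore has at most $kN^{\eta^{-4}+2}$ items. Flowers are nested at most $h$ deep, so each item is described by $O(N^h)$ vectors and scalars.

*Scales.* If no node runs GMM, then $T=S$. Otherwise let $r_*$ be the largest separation found by GMM at any node. By induction, the scales at level $j$ are at most $\sqrt j\,r_*$. So we may take $R_*=\sqrt h\,r_*$.

Let $D$ be the largest separation of a $k$-subset of $S$. Apply Lemma 1 to the $k$ items whose centers have separation $r_*$. Two of the resulting points are within distance $D$, so

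$$r_*\le D+11h^{3/2}\sqrt\eta\,r_*\le D+r_*/2.$$

Thus $R_*\le2\sqrt h\,D$.

*Approximation.* Follow each $o_i\in O$ through its $h$ successive representatives to an item $(z_i,v_i)$ received by the root. By (3), the squared lengths of these $h$ moves sum to at most $v_i$. Together with the segment from $z_i$ to $z_j$, the moves form a path of $2h+1$ segments from $o_i$ to $o_j$. The Cauchy–Schwarz inequality gives

$$\|o_i-o_j\|\le\sqrt{2h+1}\,\sqrt{\|z_i-z_j\|^2+v_i+v_j}.$$

An item that is a single point represents only itself, so Lemma 1 applies to these $k$ items. It yields distinct $x_1,\dots,x_k\in T$ with

$$\begin{aligned}\|o_i-o_j\|&\le\sqrt{2h+1}\,\|x_i-x_j\|+22\sqrt3\,h^2\sqrt\eta\,D\\&\le\sqrt{2h+1}\,\|x_i-x_j\|+\epsilon D.\end{aligned}$$

By (D1), $\kappa D\le div(O)$. Hence (D2) gives $div(O)\le\sqrt{2h+1}\,div_k(T)+\epsilon\,div(O)$. □

The protocol needs only bounded precision. Suppose that the inputs lie in $\{0,\dots,q\}^d$. Every center is a convex combination of inputs, and every weight and squared scale is at most $hdq^2$. All these numbers are rational, and their denominators divide a power of $1/\eta$ that depends only on $h$ and $\epsilon$. So each takes $O_{h,\epsilon}(\log(dq))$ bits.

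### 3.3 Arbitrary Merge Trees

A deep merge tree can be made shallow by delaying compression. This is the usual buffering idea [8, 15].

**LEMMA 2.** *Each of the protocols in Theorems 1 and 2 yields a mergeable summary with the same approximation factor that stores at most $(h+1)\lceil n^{1/(h+1)}\rceil$ messages.*

PROOF. Let $b=\lceil n^{1/(h+1)}\rceil$. The summary has buffers $0,\dots,h$. Buffer 0 holds input points, and buffer $j$ holds messages of level $j$.

To merge two summaries, concatenate their corresponding buffers. Then, for $j=0,\dots,h-1$, if buffer $j$ has at least $b$ entries, compress all of them into one entry of buffer $j+1$. Afterwards each of these buffers has fewer than $b$ entries. An entry of buffer $h$ accounts for at least $b^h$ input points, so that buffer has at most $b$ entries.

To answer a query, compress the nonempty buffers $0,\dots,h-1$ in order, regardless of their sizes. Buffer $h$ then holds what the root receives in a run of the $h$-level protocol. □

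## 4. NON-EXISTENCE OF BETTER SUMMARIES

### 4.1 Hiding a Path

Let $K_1,\dots,K_h$ be Markov kernels, where $K_j(x,\cdot)$ is the distribution of the state at time $j$ given the state $x$ at time $j-1$. Each state at time $h$ determines an input point.

**Definition 4.** A random sequence $X=(X_0,\dots,X_h)$ is **disguised** if, for every $j$, the conditional distribution of $X_j$ given $X_{j-1}$ *alone* is $K_j(X_{j-1},\cdot)$.

A disguised sequence need not be a Markov chain.

Let $X^1,\dots,X^k$ be disguised sequences with an arbitrary joint distribution, and let $m\ge2$. Consider the tree whose root has $k$ children, each of which is the top of a complete $m$-ary tree of height $h$. It has $n=km^h$ leaves, and the $k$ subtrees have fewer than $2n$ edges in total. We define two random inputs.

- **Plain input.** The top of subtree $i$ gets state $X^i_0$. Every lower node draws its state from the appropriate kernel applied to the state of its parent, using fresh randomness.
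- **Planted input.** In each subtree $i$, choose a uniformly random path from the top to a leaf, independently of everything else. Give its nodes the states $X^i_0,\dots,X^i_h$. All other nodes draw their states as before.

**LEMMA 3.** *For any $h$-level protocol with $s$-bit messages, the outputs on the plain and planted inputs have total variation distance at most $kh\sqrt{s/m}$.*

*In particular, suppose that $OPT\le A$ with probability at least $0.9$ on the plain input, and that $OPT>\alpha A$ with probability at least $0.9$ on the planted input. Then every $\alpha$-approximate protocol has $s>m/(10kh)^2$.*

PROOF. It suffices to prove the first statement for each fixed value of the random bits of the protocol.

Consider a node $a$ at depth $j-1$ of a subtree. Let $M_a(x)$ be the distribution of its message when it has state $x$ and all nodes below it draw from the kernels. For a child $b$ of $a$, let $M_{a,b}(x,y)$ be the same distribution with the state of $b$ fixed to $y$.

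For fixed $x$, the states $Y_b$ of the $m$ children are independent. Hence the message $M$ satisfies $\sum_bI(Y_b;M)\le H(M)\le s\ln2$. By the inequalities of Pinsker and Jensen, for every $x$,

$$\frac1m\sum_b\mathop{\mathbb E}_{y\sim K_j(x,\cdot)}d_{TV}\big(M_{a,b}(x,y),M_a(x)\big)\le\sqrt{s/m}.\tag{4}$$

Now sample all the sequences and all the paths. We pass from the plain input to the planted input in $kh$ stages, planting one state at a time and going down each path from the top. Nodes that are not yet planted draw from the kernels.

Consider the stage that plants $X^i_j$ at a node $b$ with parent $a$, and condition on all the sequences and paths. The message of $a$ has distribution $M_a(X^i_{j-1})$ before this stage and $M_{a,b}(X^i_{j-1},X^i_j)$ after it. In both cases it is independent of the leaves that are not below $a$, and the distribution of those leaves does not change. The output is a function of those leaves and the message of $a$. So the conditional distribution of the output changes by at most

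$$d_{TV}\big(M_{a,b}(X^i_{j-1},X^i_j),\,M_a(X^i_{j-1})\big).$$

This quantity involves only two consecutive states. The paths are independent of the sequences, $b$ is a uniformly random child of $a$, and $X^i$ is disguised. Therefore its expectation is at most $\sqrt{s/m}$ by (4). Summing over the stages proves the first statement.

For the second, an $\alpha$-approximate protocol outputs a number above $A$ with probability at least $0.9\cdot\frac23=0.6$ on the planted input, and at most $0.4$ on the plain input. Hence $kh\sqrt{s/m}\ge0.2$. □

### 4.2 Diversity Maximization

**THEOREM 3.** *Let $k,m\ge2$, $h\ge1$, $\epsilon\in(0,1)$ and $n=km^h$. In each of the following cases, an $\alpha$-approximate $h$-level protocol needs messages of more than $m/(10kh)^2$ bits.*

1. *Any graph measure, a suitable norm on $\mathbb R^d$, and $\alpha<(2h+1)/(1+\epsilon)$.*
2. *Any graph measure, the Euclidean norm, and $\alpha^2<(h+\frac12)/(1+\epsilon)$.*
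3. *Remote-edge, the Euclidean norm, and $\alpha^2<(2h+1)/(1+\epsilon)$.*

*The hard inputs have at most $n$ points, dimension $d=O(kh^6\epsilon^{-2}\log n)$, and integer coordinates bounded by $\mathrm{poly}(k,h,d)$.*

PROOF. Choose binary strings $b_1,\dots,b_k$ of length $\ell\le2k$, any two of which differ in at least $\beta\ell$ positions. The Hadamard code gives $\beta=1/2$. For $k=2$ we take $\ell=1$ and $\beta=1$. Set

$$p=2h+1,\qquad W=\lceil p^3/\epsilon\rceil,\qquad B=\lceil3W\ln(40n^2\ell)\rceil,$$

and let $d=\ell BW$ and $q=40(h+1)d$.

A *word* is a vector made of $B$ blocks of length $W$, in which each block has exactly one nonzero entry, equal to $\pm1$. We write a vector $y\in\mathbb R^d$ as $(y^1,\dots,y^\ell)$, with *parts* $y^c\in\mathbb R^{BW}$. A *step* is a vector all of whose parts are words. The norm for case 1 is

$$\|y\|_*=\max_{c\le\ell}\ \frac1B\sum_{g=1}^{B}\|\text{block }g\text{ of }y^c\|_\infty.$$

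States lie in $\mathbb Z_q^d$, and every kernel adds a uniformly random step. The point at a leaf is its state, read as an element of $\{0,\dots,q-1\}^d$.

To define the sequences, choose a uniform $x\in\mathbb Z_q^d$ and an independent uniform step $u$. Part $c$ of $X^i_j$ is

$$x^c+(j+1)u^c\quad\text{if bit }c\text{ of }b_i\text{ is }1,\qquad\qquad x^c-ju^c\quad\text{otherwise}.$$

The increment $X^i_j-X^i_{j-1}$ is $u$ with some parts negated, so it is a uniform step. Since $x$ is uniform, $X^i_{j-1}$ is independent of $u$. Thus each $X^i$ is disguised.

In both inputs, every state differs from $x$ by at most $h+1$ in each coordinate. With probability at least $1-2(h+1)d/q=0.95$, no coordinate wraps around modulo $q$. In that event we can compute differences over the integers.

*The planted input.* The ends of two planted paths differ by $\pm pu^c$ in every part $c$ where their strings differ. So, with probability at least $0.95$, there are $k$ points whose pairwise differences $y$ satisfy

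$$\|y\|_*=p,\qquad\|y\|_2^2\ge\beta\ell Bp^2.\tag{5}$$

*The plain input.* Here $u$ and the steps on the edges are independent, and there are at most $2n$ of them. Say that two words *clash* in a block if their nonzero entries there have the same position. By the Chernoff bound, two independent uniform words clash in more than $2B/W$ blocks with probability at most $e^{-B/(3W)}$. A union bound shows that, with probability at least $1-2n^2\ell e^{-B/(3W)}\ge0.95$, this happens for no two steps in any part.

Assume this event and no wrap-around. Let $y$ be the difference of two leaves. Each part $y^c$ is a signed sum of at most $p$ words: at most $2h$ from distinct edges, and possibly $u^c$. At most $p^2B/W$ blocks contain a clash among these words. Such blocks have maximum norm at most $p$, and all other blocks have maximum norm at most 1. Also, two of the words have inner product at most $2B/W$ in absolute value. Hence, with probability at least $0.9$, all differences satisfy

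$$\|y\|_*\le1+\frac{p^3}{W}\le1+\epsilon,\qquad\|y\|_2^2\le\ell\Big(pB+\frac{2p^2B}{W}\Big)\le(1+\epsilon)\ell Bp.\tag{6}$$

By (D1), (5) and (6), the gap between the optimal values is at least $p/(1+\epsilon)$ in the norm $\|\cdot\|_*$, and at least $\sqrt{\beta p/(1+\epsilon)}$ in the Euclidean norm. Lemma 3 now proves cases 1 and 2, and also case 3 for $k=2$.

For case 3 with $k>2$, take the instance for $k=2$ and add the fixed points $(4jdq,0,\dots,0)$, for $j=1,\dots,k-2$, in a separate subtree of the root. Their distances to each other and to the cube $[0,q]^d$ exceed the diameter of the cube. Every $k$-subset contains two of the original points, so the remote-edge optimum equals the original diameter. The bound for $k=2$ therefore applies. □

In the following corollary, $k$ is fixed, and the lower bounds hold for points that can be written with $\mathrm{polylog}(n)$ bits. Sizes measured in points and in bits then agree up to polylogarithmic factors.

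**COROLLARY 1.** *Fix $k\ge2$ and consider mergeable summaries for up to $n$ points.*

1. *Fix $\alpha\ge1$ and let $h=\lfloor(\alpha+1)/2\rfloor$. To $\alpha$-approximate any graph measure in general metrics, $O(n^{1/h})$ points suffice and $\Omega(n^{1/h})$ bits are necessary.*
2. *Fix $\alpha>1$ such that $\alpha^2$ is not an odd integer, and let $h=\lfloor(\alpha^2+1)/2\rfloor$. To $\alpha$-approximate Euclidean remote-edge, $O(n^{1/h})$ vectors and scalars suffice and $\Omega(n^{1/h})$ bits are necessary.*
3. *For any graph measure in general metrics, the best factor achievable with polylogarithmic size is $\Theta(\log n/\log\log n)$.*

PROOF. In part 1 we have $2h-1\le\alpha<2h+1$. In part 2 we have $2h-1<\alpha^2<2h+1$. The upper bounds follow from Lemma 2 with $h-1$ levels, or from storing all points if $h=1$. The lower bounds follow from Theorem 3 with $m=\lfloor(n/k)^{1/h}\rfloor$ and a small constant $\epsilon$.

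For part 3, Lemma 2 with $\lceil\log n/\log\log n\rceil$ levels stores $O(\log^2n)$ points. Conversely, consider a summary of $s=\lceil\log^Cn\rceil$ bits. Take $m=s\lceil10k\log_2n\rceil^2$ and the largest $h$ with $km^h\le n$. Then $h=\Omega(\log n/\log\log n)$ and $s\le m/(10kh)^2$. Theorem 3 with $\epsilon=1/2$ gives $\alpha\ge2(2h+1)/3$. □

### 4.3 Determinant Maximization

In this problem the input is a set of vectors. The goal is to select $k$ of them whose Gram matrix has the largest determinant, that is, which span the largest squared volume.

Indyk, Mahabadi, Oveis Gharan and Rezaei [18] construct an $\tilde O(k)^k$-approximate composable core-set of size $\tilde O(k)$, where $\tilde O$ hides factors polylogarithmic in $k$. Using it at every node gives an $h$-level protocol with factor $\tilde O(k)^{hk}$. We show that this multiplication of losses is necessary.

**THEOREM 4.** *Fix $h\ge1$ and let $k\to\infty$. Every $h$-level protocol for determinant maximization with messages of $s=2^{k^{o(1)}}$ bits has approximation factor at least $k^{(1-o(1))hk}$. This holds in dimension at most $2k$, with $O(\log k)$ bits per coordinate.*

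PROOF. Let $m=(10kh)^2s$ and $n=km^h$, so that $\ln n=k^{o(1)}$. Let $t=\lceil k/\ln k\rceil$ and $g=h(t-1)=o(k)$. We work in $\mathbb R^{k+g}$.

A state at time $j<h$ is a tuple $(Z;P_{j+1},\dots,P_{h-1})$ of mutually orthogonal subspaces, where $Z$ has dimension $t$ and the others have dimension $t-1$. The kernel picks a uniform unit vector $y\in Z$. If $j<h-1$, the next state is

$$(\mathrm{span}(y)\oplus P_{j+1};\ P_{j+2},\dots,P_{h-1}).$$

This state records the direct sum but not its two summands. If $j=h-1$, the next state is $y$ itself. The input vector at a leaf is its state, with each coordinate rounded toward zero to a multiple of $k^{-h-2}$. Rounding does not increase the norm, and it moves a vector by at most $k^{-h-1}$.

Choose a uniformly random orthonormal basis. Call its first $k$ vectors $e_1,\dots,e_k$, and divide the rest into groups of $t-1$ that span subspaces $P_0,\dots,P_{h-1}$. Define

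$$X^i_j=(\mathrm{span}(e_i)\oplus P_j;\ P_{j+1},\dots,P_{h-1})\quad(j<h),\qquad X^i_h=e_i.$$

Applying an independent uniform rotation to the $t$ basis vectors that span $\mathrm{span}(e_i)\oplus P_j$ changes neither $X^i_j$ nor the distribution of the basis. So, given $X^i_j$, the vector $e_i$ is uniform on the unit sphere of that subspace. Thus each $X^i$ is disguised.

*The planted input.* It contains the rounded versions of $e_1,\dots,e_k$. The matrix of rounding errors has norm at most $\sqrt k\,k^{-h-1}\le1/2$. So all singular values of the rounded matrix are at least $1/2$, and $OPT\ge4^{-k}$.

*The plain input.* Let $P=P_0\oplus\dots\oplus P_{h-1}$, which has dimension $g$. Along a path in subtree $i$, put $y_0=e_i$ and let $y_1,\dots,y_h$ be the vectors picked by the kernels. Then $y_{j+1}$ is a uniform unit vector in the $t$-dimensional space $\mathrm{span}(y_j)\oplus P_j$. Consequently,

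$$dist(y_h,P)=\prod_{j<h}|\langle y_{j+1},y_j\rangle|.$$

Each factor exceeds $\mu$ with probability at most $2e^{-t\mu^2/2}$, by the standard bound on spherical caps [7]. Take $\mu^2=2\ln(80n)/t$, so that $1/k\le\mu^2=k^{-1+o(1)}$. A union bound over fewer than $2n$ edges shows that, with probability at least $0.95$, all factors are at most $\mu$. Every rounded input vector is then within distance $2\mu^h$ of $P$.

Take any $k$ input vectors, and let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of the matrix they form. We have $\sum_i\sigma_i^2\le k$. Projecting the columns onto $P$ gives a matrix of rank at most $g$, so $\sum_{i>g}\sigma_i^2\le4k\mu^{2h}$. By the AM–GM inequality,

$$\prod_i\sigma_i^2\le\Big(\frac kg\Big)^g\Big(\frac{4k\mu^{2h}}{k-g}\Big)^{k-g}\le8^k\mu^{2h(k-g)}=k^{-(1-o(1))hk}.$$

Here we used $(k/g)^g(k/(k-g))^{k-g}\le2^k$.

The gap between the two inputs is therefore at least $k^{(1-o(1))hk}$. Since $s=m/(10kh)^2$, Lemma 3 rules out every approximation factor smaller than the gap. □

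## 5. CONCLUSIONS AND OPEN PROBLEMS

The gap between composable core-sets and mergeable summaries noted in [17] belongs to the diversity problems themselves, and no encoding removes it. With $h$ levels and small summaries, the loss for graph measures is linear in $h$ in general metrics and grows as $\sqrt h$ in high-dimensional Euclidean space. For determinants, the one-level loss is essentially paid again at every level.

Several questions remain. For Euclidean measures other than remote-edge, our bounds differ by a factor $\sqrt2$. What is the exact constant for remote-clique? The size in Theorem 2 is a polynomial in $k$ of very large degree. Can it be made polynomial in $k$, $h$ and $1/\epsilon$ together? Finally, is there a converse to Lemma 3, stating that small multi-level summaries exist whenever no disguised sequences create a gap?
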